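# THE DERIVATIVE-FREE LIU-STOREY METHOD WITHOUT DIFFERENTIABILITY: LIMIT POINTS FOR CONTINUOUS SYSTEMS AND A SHARP HÖLDER THRESHOLD FOR STRONGLY MONOTONE ONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** M. Li proved that a derivative-free Liu-Storey method for $g(x)=0$ either drives the residual to zero or has only limit points with $g^TJg=0$, provided that $g$ is continuously differentiable and a level set is bounded. We show that, for the same method, continuity of $g$ and differentiability at the limit point in question are enough. A difference-quotient form of the conclusion holds without differentiability if, near the limit point, $g$ or $-g$ is one-sided Lipschitz and has modulus of continuity $o(s^{1/3})$. In particular, the method solves every strongly monotone system that is locally Hölder continuous with an exponent above $1/3$. This is sharp: for every choice of the parameters, an admissible run fails on a strongly monotone gradient map that is locally Hölder continuous with exponent $1/3$. We also give a correction step that at most doubles the number of evaluations per iteration. With it, a weaker difference-quotient form holds for every continuous $g$, and every continuous strongly monotone system is solved.

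**Key words:** *Liu-Storey method, nonsmooth system of equations, nonmonotone line search, Hölder continuity, global convergence*

**Mathematics Subject Classification:** *65H10, 90C56, 47H05*

## 1 Introduction

We study the system

$$g(x)=0, \tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^n$ is continuous. When $n$ is large, it is common to move along a direction built from a few residuals and to select the steplength by comparing values of $\|g\|$. Such norm-descent methods never use the Jacobian $J$, but their convergence theory does.

La Cruz, Martínez and Raydan [12] introduced the method DF-SANE, whose line search combines those of Grippo, Lampariello and Lucidi [9] and of Li and Fukushima [13]. For continuously differentiable $g$, they showed that the limit points of a certain subsequence satisfy

$$g(x^*)^TJ(x^*)g(x^*)=0. \tag{1.2}$$

Related methods appear in [5, 6, 19]. M. Li [14] used a modified Liu-Storey direction and called the result the DF-MLS method. Theorem 3.5 of [14] assumes that $g$ is continuously differentiable and that a level set of $\|g\|$ is bounded. It asserts that either the residuals tend to zero or all limit points satisfy (1.2). Hence a limit point with a definite Jacobian solves (1.1) [14, Corollary 3.6].

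Other work has obtained stronger conclusions for smooth maps. Grippo and Sciandrone [10] add coordinate searches, and Birgin and Martínez [2] add random directions, in order to reach stationary points of $\|g\|^2$. Grapiglia and Chorobura [8] prove evaluation bounds when $J$ is Lipschitz continuous. Results for nonsmooth maps are known for other kinds of methods. The Clarke-type analysis of pattern search by Audet and Dennis [1] requires Lipschitz continuity near the limit point. Hyperplane projection methods, from Solodov and Svaiter [18] to the recent paper [11], do without Lipschitz continuity, but they assume that $g$ is monotone globally. We know of no earlier result that identifies the regularity needed by a norm-descent method of the type in [12, 14].

To express (1.2) without derivatives, put

$$Q(x,z)=\frac{(g(x)-g(z))^T(x-z)}{\|x-z\|^2},\qquad x\ne z.$$

At a point with $g(x^*)\neq0$, let $e=g(x^*)/\|g(x^*)\|$ and consider the condition

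$$\liminf_{s\to0}Q(x^*+se,x^*)\le0\le\limsup_{s\to0}Q(x^*+se,x^*), \tag{1.3}$$

where $s$ takes both signs. If $g$ is differentiable at $x^*$, then (1.3) is equivalent to (1.2). We prove the following for continuous $g$, with no assumption on level sets.

- The unchanged DF-MLS method satisfies (1.2) at every limit point where $g$ is differentiable. A limit point that is not a solution satisfies (1.3) if, near it, $Q$ is bounded on one side and $g$ has modulus of continuity $o(s^{1/3})$ (Theorem 3.6). This contains Theorem 3.5 of [14] and covers all locally Lipschitz maps.
- Suppose that, near a limit point, $g$ or $-g$ is uniformly monotone of order $1+q$, where $1\le q<2$, and has modulus $o(s^{q/(q+2)})$. Then the whole sequence converges to a solution (Corollary 3.8). For no choice of the parameters can $o$ be replaced by $O$ (Theorem 4.1).
- With an added correction step, a weaker form of (1.3) holds for every continuous $g$ (Theorem 3.7). It gives convergence to a solution whenever $g$ or $-g$ is strongly monotone near a limit point.

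A direct expansion of $\|g\|^2$ only handles Hölder exponents above $1/2$. The passage to $1/3$ rests on a regularity property of monotone maps (Lemma 3.5), which does not require $g$ to be a gradient.

Section 2 states the two algorithms, and Section 3 analyzes them. Section 4 shows that the exponents are sharp, and Section 5 concludes.

The norm is Euclidean, balls are closed, and $a_+=\max\{a,0\}$. For a ball $B$, the modulus of continuity of $g$ is

$$\omega_B(s)=\sup\{\|g(x)-g(z)\|: x,z\in B,\ \|x-z\|\le s\}.$$

## 2 Algorithm

Write $f(x)=\|g(x)\|^2$, $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$ and $c_k=-g_k^Td_k$. Li and Feng [15] modified the direction of Liu and Storey [16] as follows:

$$d_0=-g_0,\quad d_k=-g_k+\beta_kd_{k-1},\quad \beta_k=\frac{g_k^Ty_{k-1}}{c_{k-1}}-t\,\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{c_{k-1}^2}. \tag{2.1}$$

The line search uses the quantities

$$V_k=\max_{0\le j\le\min\{k,M-1\}}f(x_{k-j}),\qquad \Lambda_k=\lambda_1\|d_k\|^2+\lambda_2\|d_k\|^4+\lambda_3\|g_k\|^2.$$

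**Algorithm 2.1.** (The DF-MLS method of [14])

**Step 0.** Choose $x_0$, an integer $M\ge1$, $t>1/4$, $\rho\in(0,1)$, $\lambda_1,\lambda_2,\lambda_3>0$, $0<\alpha_{\min}<\alpha_{\max}$, and numbers $\eta_k>0$ with $\eta=\sum_k\eta_k<\infty$. Put $k=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Obtain $d_k$ from (2.1).

**Step 3.** Pick any $\alpha_{0,k}\in[\alpha_{\min},\alpha_{\max}]$.

**Step 4.** For $j=0,1,\ldots$ and $\alpha=\rho^j\alpha_{0,k}$, test first $z=x_k+\alpha d_k$ and then $z=x_k-\alpha d_k$ for

$$f(z)\le V_k+\eta_k-\Lambda_k\alpha^2. \tag{2.2}$$

Let $j_k$, $\alpha_k$, $\bar x_k$ be the values of $j$, $\alpha$, $z$ at the first success.

**Step 5.** Put $x_{k+1}=\bar x_k$, increase $k$ by one and return to Step 1.

The second algorithm tries to improve the point returned by the line search, as the acceleration step of [2] does. Its candidates come from Euler's method for $\dot x=\pm g(x)$.

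**Algorithm 2.2.** (Corrected method) Replace Step 5 by the following step.

**Step 5′.** For both signs, compute

$$z_0^\pm=\bar x_k,\qquad z_{l+1}^\pm=z_l^\pm\pm g(z_l^\pm)/j_k\quad(0\le l<j_k).$$

Let $x_{k+1}$ minimize $f(z)+\lambda_1\|z-\bar x_k\|^2$ over these points. If $x_{k+1}\ne\bar x_k$, restart: use $d_{k+1}=-g_{k+1}$ in the next Step 2. Increase $k$ by one and return to Step 1.

**Remark.** (I) Let $\gamma=1-1/(2\sqrt t)\in(0,1)$. Suppose that $c_{k-1}>0$ and that $d_k$ is given by (2.1). With $b_k=\|y_{k-1}\|\,|g_k^Td_{k-1}|/c_{k-1}$, we have

$$c_k\ge\|g_k\|^2-\|g_k\|b_k+tb_k^2\ge\gamma(\|g_k\|^2+tb_k^2), \tag{2.3}$$

because $2\sqrt t\,\|g_k\|b_k\le\|g_k\|^2+tb_k^2$. This is the descent computation of [14, 15], except that we retain the term $tb_k^2$. By induction, with or without restarts,

$$c_k\ge\gamma\|g_k\|^2>0, \tag{2.4}$$

so the directions are well defined.

(II) Step 4 terminates because $f$ is continuous, $f(x_k)\le V_k$ and $\eta_k>0$. It uses at least $2j_k+1$ evaluations of $g$, and Step 5′ uses $2j_k$ more. Both algorithms store a fixed number of vectors.

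## 3 Convergence Property

Throughout this section, $\{x_k\}$ is an infinite sequence generated by Algorithm 2.1 or Algorithm 2.2. The only standing hypothesis is the following.

**Assumption 3.1.** The mapping $g$ is continuous on $\mathbb R^n$.

Put $\delta_k=V_k+\eta_k-f(x_{k+1})$. In both algorithms, $f(x_{k+1})+\lambda_1\|x_{k+1}-\bar x_k\|^2\le f(\bar x_k)$. Hence (2.2) gives

$$\Lambda_k\alpha_k^2+\lambda_1\|x_{k+1}-\bar x_k\|^2\le\delta_k,\qquad \|x_{k+1}-x_k\|^2\le2\delta_k/\lambda_1. \tag{3.1}$$

In particular $V_{k+1}\le V_k+\eta_k$, so $V_k+\sum_{i\ge k}\eta_i$ is nonincreasing. Therefore $V_k$ has a limit $V\ge0$, and

$$V_k+\eta_k\le f(x_0)+\eta. \tag{3.2}$$

It follows that the numbers $\delta_k$ and the steps $x_{k+1}-x_k$ are bounded. This allows us to run the backward induction of [9] without a bounded level set.

**Lemma 3.1.** *If $k_i\to\infty$ and $x_{k_i}\to x^*$, then $f(x^*)=V$, $\delta_{k_i}\to0$ and $x_{k_i+1}\to x^*$. If also $g(x^*)\neq0$, then $j_{k_i}\to\infty$.*

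*Proof.* Suppose first that $l_i\to\infty$, $x_{l_i}\to z$ and $f(z)=V$. Then $\delta_{l_i-1}\to0$, and (3.1) gives $x_{l_i-1}\to z$. By induction, $x_{l_i-m}\to z$ for every fixed $m\geq 0$.

Now write $V_{k_i+M-1}=f(x_{k_i+m_i})$ with $0\le m_i<M$. Since the steps are bounded, there is a subsequence on which $m_i$ equals a constant $m$ and $x_{k_i+m}$ converges to some $z$. Then $f(z)=V$, and the first paragraph shows that $z=x^*$. Thus $f=V$ at every limit point of $\{x_k\}$.

The sequence $\{x_{k_i+1}\}$ is bounded, so $f(x_{k_i+1})\to V$. Hence $\delta_{k_i}\to0$, and $x_{k_i+1}\to x^*$ by (3.1). The last assertion follows from $\lambda_3\|g_k\|^2(\rho^{j_k}\alpha_{\min})^2\le\delta_k$. □

The bound on $\|d_k\|$ in [14] uses Lipschitz continuity. We work instead with the ratio $u_k=\|d_k\|/c_k$. Its recursion is linear and contracts when $y_{k-1}$ is small, in the spirit of Property (∗) of Gilbert and Nocedal [7].

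**Lemma 3.2.** *Let $\kappa=(1+\sqrt t)/\gamma$ and $w_k=\|y_{k-1}\|u_{k-1}$. For all $k\ge1$,*

$$u_k\le\frac{\kappa(1+w_k)}{\|g_k\|},\qquad \|d_k+g_k\|\le\|g_k\|\,w_k(1+tw_k). \tag{3.3}$$

*Proof.* Both inequalities are immediate at a restart. Otherwise, (2.1) gives

$$\|d_k+g_k\|=|\beta_k|\,\|d_{k-1}\|\le w_k(\|g_k\|+tb_k).$$

Since $b_k\le\|g_k\|w_k$, the second inequality follows. We also obtain $\|d_k\|\le(1+w_k)(\|g_k\|+tb_k)$. By (2.3),

$$\|g_k\|(\|g_k\|+tb_k)\le(1+\sqrt t)(\|g_k\|^2+tb_k^2)\le\kappa c_k.$$

The last two estimates give the first inequality. □

The iterates may arrive near a limit point with a very large $u_k$. The next proof shows that they then hardly move until $u_k$ has come down.

**Lemma 3.3.** *Let $x^*$ be a limit point with $g(x^*)\ne0$. There are indices $m_i\to\infty$ such that $x_{m_i}\to x^*$ and $d_{m_i}\to-g(x^*)$.*

*Proof.* Put $\zeta=\|g(x^*)\|$ and $U=8\kappa/\zeta$. Choose a ball $B$ centered at $x^*$ such that $\|g(x)\|\ge\zeta/2$ and $\|g(x)-g(z)\|\le1/U$ for all $x,z\in B$. If $x_k,x_{k+1}\in B$, then (3.3) gives $u_{k+1}\le(U+u_k)/4$. Thus

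$$x_k,x_{k+1}\in B\ \text{ and }\ u_k>U\quad\Longrightarrow\quad u_{k+1}\le u_k/2. \tag{3.4}$$

Take $k_i\to\infty$ with $x_{k_i}\in B$ and $x_{k_i}\to x^*$. By Lemma 3.1 and the compactness of $B$,

$$\epsilon_i:=\sup\{\sqrt{\delta_k}:k\ge k_i,\ x_k\in B\}\to0.$$

Let $l_i$ be the first index $k\ge k_i$ with $x_k\notin B$ or $u_k\le U$. It exists by (3.4).

Consider $k_i\le k\le l_i-2$. By (3.4), $u_k\ge2^{l_i-1-k}U$. There is no restart at $k+1$, since a restart would give $u_{k+1}=1/\|g_{k+1}\|<U$. Hence $x_{k+1}=\bar x_k$. Using $\lambda_2\alpha_k^2\|d_k\|^4\le\delta_k$ and (2.4), we get

$$\|x_{k+1}-x_k\|=\alpha_k\|d_k\|\le\frac{\epsilon_i}{\sqrt{\lambda_2}\,c_ku_k}\le\frac{4\epsilon_i}{\sqrt{\lambda_2}\,\gamma\zeta^2U}\,2^{-(l_i-1-k)}.$$

If $l_i>k_i$, the remaining step, from $x_{l_i-1}$ to $x_{l_i}$, has length at most $\epsilon_i\sqrt{2/\lambda_1}$. Summation gives $\|x_{l_i}-x_{k_i}\|=O(\epsilon_i)$, so $x_{l_i}\to x^*$. For large $i$ we then have $x_{l_i}\in B$, and therefore $u_{l_i}\le U$.

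Put $m_i=l_i+1$. Lemma 3.1 gives $x_{m_i}\to x^*$. Hence $y_{l_i}\to0$ and $w_{m_i}\to0$, and (3.3) yields $d_{m_i}+g_{m_i}\to0$. □

For a limit point $x^*$ that is not a solution, we use the notation

$$\zeta=\|g(x^*)\|,\quad e=g(x^*)/\zeta,\quad Y(s)=g(x^*+se)-g(x^*),\quad r(s)=e^TY(s)/s.$$

Thus $r(s)=Q(x^*+se,x^*)$. The proof in [14] applies the mean value theorem to the last rejected trial. We keep the index of a rejected trial fixed and pass to the limit, which needs only continuity.

**Lemma 3.4.** *Let $x^*$ be a limit point with $g(x^*)\neq0$. There are $s_0,\lambda>0$ such that, with $s_j=\rho^js_0$,*

$$2\zeta\sigma\,r(-\sigma s_j)\le\frac{\|Y(-\sigma s_j)\|^2}{s_j}+\lambda s_j\qquad(j\ge0,\ \sigma=\pm1). \tag{3.5}$$

*Proof.* Take the indices of Lemma 3.3 and pass to a subsequence with $\alpha_{0,m_i}\to a>0$. Put $s_0=a\zeta$ and $\lambda=\lambda_1+\lambda_2\zeta^2+\lambda_3$. Then $\Lambda_{m_i}\to\lambda\zeta^2$. By Lemma 3.1, $V_{m_i}\to\zeta^2$ and $j_{m_i}\to\infty$.

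Fix $j$. For large $i$, both trials with index $j$ violate (2.2) at iteration $m_i$. Letting $i\to\infty$ gives

$$f(x^*\pm s_je)\ge\zeta^2-\lambda s_j^2.$$

Since $f(x^*+se)=\zeta^2+2\zeta s\,r(s)+\|Y(s)\|^2$, this is (3.5). □

It remains to control $\|Y\|^2$ in (3.5). The first step of the next proof is the two-point case of the transportation formula of Burachik, Sagastizábal and Svaiter [4]. The last step passes from second differences to first differences, as in Marchaud's inequality [17].

**Lemma 3.5.** *Let $1\le q<2$ and $\nu=q/(q+2)$. Let $G$ be monotone on a ball $B$ centered at $x^*$, with modulus of continuity $\omega(s)=o(s^\nu)$ on $B$. Let $v$ be a unit vector, $s_j=\rho^js_0$ with $s_0>0$, and $Z_j=G(x^*+s_jv)-G(x^*)$. If there is a constant $A>0$ such that*

$$v^TZ_j\le A(\|Z_j\|^2+s_j^q)\quad\text{for all large }j, \tag{3.6}$$

*then $\|Z_j\|^2=o(s_j^q)$.*

*Proof.* Let $j$ be large, let $p$ be a vector with $x^*+\rho s_jv+p\in B$, and put $W=G(x^*+\rho s_jv+p)-G(x^*)$. Monotonicity gives

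$$W^T(\rho s_jv+p)\ge0,\qquad (W-Z_j)^T\big(-(1-\rho)s_jv+p\big)\ge0.$$

Multiply these inequalities by $1-\rho$ and $\rho$, respectively, and add them. The terms containing $W^Tv$ cancel, leaving

$$\rho(1-\rho)s_jv^TZ_j+(W-\rho Z_j)^Tp\ge0.$$

Put $E_j=Z_{j+1}-\rho Z_j$. If $E_j\neq0$, choose $p=-\ell E_j/\|E_j\|$ with $\ell>0$. Since $\|W-Z_{j+1}\|\le\omega(\ell)$ and $v^TZ_j\ge0$, we obtain

$$\|E_j\|\le\frac{s_jv^TZ_j}{\ell}+\omega(\ell), \tag{3.7}$$

provided that $s_j+\ell$ does not exceed the radius of $B$. This also holds if $E_j=0$.

Let $a_j=\|Z_j\|+s_j^{q/2}$. Then $a_j\to0$, $s_j\le a_j^{2/q}$, and $v^TZ_j\le Aa_j^2$ for large $j$. Fix $\epsilon>0$ and use (3.7) with $\ell=a_j^{1/\nu}/\epsilon$. Because $1/\nu=1+2/q$,

$$\|E_j\|\le A\epsilon a_j+\omega(a_j^{1/\nu}/\epsilon)=(A\epsilon+o(1))\,a_j.$$

As $\epsilon$ is arbitrary, $\|E_j\|=o(a_j)$. The numbers $h_j=\|Z_j\|/s_j^{q/2}$ therefore satisfy

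$$h_{j+1}\le\rho^{1-q/2}h_j+o(1)(1+h_j).$$

Since $\rho^{1-q/2}<1$, it follows that $h_j\to0$. □

We can now prove the main result.

**Theorem 3.6.** *Let Assumption 3.1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1 or 2.2. Then either $\|g_k\|\to0$, or every limit point $x^*$ has $g(x^*)\neq0$ and satisfies (1.3) whenever one of the following conditions holds:*

*(a) $\|g(x^*+se)-g(x^*)\|=o(|s|^{1/2})$ as $s\to0$;*

*(b) on some ball $B$ centered at $x^*$, $Q$ is bounded below or bounded above, and $\omega_B(s)=o(s^{1/3})$.*

*In particular, $g(x^*)^TJ(x^*)g(x^*)=0$ at every limit point at which $g$ is differentiable.*

*Proof.* If $V=0$, then $\|g_k\|\to0$. Otherwise no limit point is a solution, by Lemma 3.1. Let $x^*$ be one of them.

Under (a), the right side of (3.5) tends to zero. The choices $\sigma=1$ and $\sigma=-1$ give the two inequalities in (1.3).

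Under (b), there are $\sigma\in\{1,-1\}$ and $L\ge0$ such that $G(x)=\sigma g(x)+Lx$ is monotone on $B$. Its modulus of continuity is $o(s^{1/3})$. Condition (1.3) is equivalent to

$$\liminf_{s\to0}\sigma r(s)\le0\le\limsup_{s\to0}\sigma r(s). \tag{3.8}$$

We apply Lemma 3.5 with $q=1$ and $v=\pm e$. With matching signs,

$$Z_j=\sigma Y(\pm s_j)+Ls_jv,\qquad v^TZ_j=s_j\big(\sigma r(\pm s_j)+L\big). \tag{3.9}$$

Take $v=-\sigma e$. By (3.5) and (3.9),

$$v^TZ_j\le\frac{(\|Z_j\|+Ls_j)^2+\lambda s_j^2}{2\zeta}+Ls_j,$$

so (3.6) holds. Lemma 3.5 gives $\|Y(-\sigma s_j)\|^2=o(s_j)$. Inserting this into (3.5) proves the first inequality in (3.8).

Suppose that the second inequality fails, and take $v=\sigma e$. Then $v^TZ_j\le Ls_j$ for large $j$, by (3.9). Lemma 3.5 gives $\|Y(\sigma s_j)\|^2=o(s_j)$. Now (3.5), with $-\sigma$ in place of $\sigma$, yields $\liminf_j\sigma r(\sigma s_j)\ge0$, a contradiction.

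Finally, let $g$ be differentiable at a limit point $x^*$. If $g(x^*)=0$, then (1.2) is trivial. Otherwise (a) holds and $r(s)\to e^TJ(x^*)e$, so (1.3) gives (1.2). □

For the corrected method, conditions (a) and (b) can be dropped if the base point and the direction in (1.3) are allowed to vary. The resulting condition is still equivalent to (1.2) when $g$ is continuously differentiable near $x^*$. The proof uses the classical argument for the decay of the velocity along a monotone flow [3].

**Theorem 3.7.** *Let Assumption 3.1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.2. Then either $\|g_k\|\to0$, or every limit point $x^*$ has $g(x^*)\ne0$ and*

$$\liminf_{(x,v,s)\to(x^*,e,0)}Q(x+sv,x)\le0\le\limsup_{(x,v,s)\to(x^*,e,0)}Q(x+sv,x), \tag{3.10}$$

*where $s\neq0$.*

*Proof.* As before, we may assume $V>0$. Suppose that (3.10) fails at $x^*=\lim_i x_{k_i}$. Then there are a sign $\sigma$ and numbers $\mu>0$, $\epsilon\in(0,1)$ such that

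$$\sigma Q(x+sv,x)\ge\mu\quad\text{if }\ \|x-x^*\|\le\epsilon,\ \ \|v-e\|\le\epsilon,\ \ 0<|s|\le\epsilon. \tag{3.11}$$

By Lemma 3.1 and (3.1), $\bar x_{k_i}\to x^*$ and $N_i:=j_{k_i}\to\infty$. The points of Step 5′ with sign $-\sigma$ are the vertices of an Euler polygon for $\dot x=-\sigma g(x)$ on $[0,1]$, with time step $1/N_i$.

Since $g$ is bounded near $x^*$, there is $T\in(0,1]$ such that, for large $i$, these polygons stay in a fixed ball and have a common Lipschitz constant on $[0,T]$. By the Arzelà-Ascoli theorem, a subsequence converges uniformly. As in the proof of Peano's theorem, the uniform continuity of $g$ on that ball shows that the limit satisfies

$$x(\tau)=x^*-\sigma\int_0^\tau g(x(\tau'))\,d\tau'.$$

Decrease $T$ so that $T\zeta\le\epsilon$, and so that $\|x(\tau)-x^*\|\le\epsilon$ and $\|g(x(\tau))/\zeta-e\|\le\epsilon$ on $[0,T]$.

For $0\le\tau<\tau+h\le T$ we have $x(\tau+h)-x(\tau)=-\sigma h\zeta v$, where $v$ is the mean of $g(x(\cdot))/\zeta$ over $[\tau,\tau+h]$. Thus $\|v-e\|\le\epsilon$. By (3.11), the function $D(\tau)=\|x(\tau+h)-x(\tau)\|^2$ satisfies

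$$D'(\tau)=-2\sigma Q(x(\tau+h),x(\tau))\,D(\tau)\le-2\mu D(\tau).$$

Hence $D(\tau)\le\exp(-2\mu\tau)D(0)$. Dividing by $h^2$ and letting $h\to0$ gives $f(x(\tau))\le\exp(-2\mu\tau)\zeta^2$ for $\tau<T$.

Since $\|x(\tau)-x^*\|=O(\tau)$, we can fix $\tau\in(0,T)$ with

$$f(x(\tau))+\lambda_1\|x(\tau)-x^*\|^2<\zeta^2.$$

Along the subsequence, the vertices with index $\lfloor\tau N_i\rfloor$ converge to $x(\tau)$. Step 5′ therefore gives $\limsup f(x_{k_i+1})<\zeta^2$ along it. This contradicts $x_{k_i+1}\to x^*$. □

The two theorems lead to the following criterion for convergence to a solution.

**Corollary 3.8.** *Let Assumption 3.1 hold, and let $x^*$ be a limit point of an infinite sequence generated by Algorithm 2.1 or 2.2. Suppose that there are a ball $B$ centered at $x^*$, a sign $\sigma$, and constants $\mu>0$ and $1\le q<2$ such that*

$$\sigma(g(x)-g(z))^T(x-z)\ge\mu\|x-z\|^{1+q}\qquad(x,z\in B). \tag{3.12}$$

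*Suppose also that one of the following holds:*

*(i) $\omega_B(s)=o(s^{q/(q+2)})$;*

*(ii) $q=1$ and Algorithm 2.2 is used.*

*Then $g(x^*)=0$ and $x_k\to x^*$.*

*If (3.12) holds on $\mathbb R^n$, and either (i) holds on every ball or (ii) holds, then from every starting point the method stops at, or converges to, the unique solution of (1.1).*

*Proof.* Suppose that $g(x^*)\ne0$. In case (ii), (3.12) contradicts (3.10). In case (i), take $G=\sigma g$ and $v=-\sigma e$. By (3.12), (3.5), and (3.9) with $L=0$,

$$\mu s_j^q\le v^TZ_j\le\frac{\|Z_j\|^2+\lambda s_j^2}{2\zeta}\quad\text{for large }j.$$

The second inequality implies (3.6). By Lemma 3.5, the right side is then $o(s_j^q)$, which contradicts the first inequality.

Thus $g(x^*)=0$, and $V=0$ by Lemma 3.1. It follows that $\delta_k\to0$, so the steps tend to zero. Every limit point is a solution, and $x^*$ is the only solution in $B$. If $x_k\not\to x^*$, the iterates would enter a shell $\{x:\epsilon\le\|x-x^*\|\le2\epsilon\}\subset B$ infinitely often. This would produce a second solution in $B$.

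If (3.12) holds on $\mathbb R^n$, then $\mu\|x_k-x_0\|^q\le\|g_k-g_0\|$. By (3.2) the iterates are bounded, so a limit point exists and the first part applies. □

If $g$ is continuously differentiable and $J(x^*)$ is definite, then (3.12) and (i) hold with $q=1$. So Corollary 3.8 contains Corollary 3.6 of [14].

## 4 Sharpness of the Exponents

We show that Algorithm 2.1 can fail at the critical exponent. The parameters are arbitrary. So is the rule for the initial steplength, up to an arbitrarily small relative perturbation.

**Theorem 4.1.** *Fix $M$, $t$, $\rho$, $\lambda_1,\lambda_2,\lambda_3$, $\alpha_{\min}$, $\alpha_{\max}$ and $\{\eta_k\}$ as in Step 0. Let $1\le q<2$, $\nu=q/(q+2)$ and $\vartheta>1$. For $K>0$ and $x=(\xi,\chi)\in\mathbb R^2$, let $g=\nabla\phi$, where*

$$\phi(x)=\frac{\|x\|^{1+q}}{1+q}-\xi+\frac{\big(\xi_+^{1+q/2}+K\chi\big)_+^{1+\nu}}{1+\nu}.$$

*(i) The map $g$ satisfies (3.12) on $\mathbb R^2$ with $\sigma=1$ and $\mu=1/2$. It is Hölder continuous with exponent $\nu$ on bounded sets, and it has exactly one zero.*

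*(ii) Let $K$ be sufficiently large and $x_0=0$. Whatever values in $[\alpha_{\min},\alpha_{\max}]$ are proposed at Step 3, they can be multiplied by factors in $[1/\vartheta,\vartheta]$, without leaving that interval, so that Algorithm 2.1 gives $\|g_k\|\ge1$ for all $k$ and $x_k\to0$.*

*Proof.* (i) The function $\psi(x)=\xi_+^{1+q/2}+K\chi$ is convex and continuously differentiable. Hence so is the last term of $\phi$, and

$$g(x)=\|x\|^{q-1}x-(1,0)+\psi(x)_+^\nu\,\big((1+q/2)\xi_+^{q/2},\,K\big).$$

Since $\psi$ is locally Lipschitz and $q/2\ge\nu$, the Hölder property follows. The quantity $(\|x\|^{q-1}x-\|z\|^{q-1}z)^T(x-z)$ equals

$$\tfrac12(\|x\|^{q-1}+\|z\|^{q-1})\|x-z\|^2+\tfrac12(\|x\|^{q-1}-\|z\|^{q-1})(\|x\|^2-\|z\|^2).$$

As $0\le q-1<1$, this is at least $\frac12\|x-z\|^{1+q}$, which proves (3.12). Finally, $\phi$ is coercive and strictly convex, so $g$ has exactly one zero.

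(ii) On the first coordinate axis,

$$g(\xi,0)=\begin{cases}(-1-|\xi|^q,\ 0),&\xi\le0,\\ \big(-1+(2+q/2)\xi^q,\ K\xi^{q/2}\big),&\xi>0.\end{cases}$$

Therefore $F(\xi)=f(\xi,0)$ satisfies

$$F(\xi)=(1+|\xi|^q)^2\quad(\xi\le0),\qquad F(\xi)\ge1+(K^2-6)\xi^q\quad(\xi>0). \tag{4.1}$$

*Choice of $K$.* We may decrease $\vartheta$ so that $\vartheta^2\le\min\{1/\rho,\alpha_{\max}/\alpha_{\min}\}$. Put

$$\Gamma=\sqrt{1+\eta},\qquad \bar d=\Gamma(1+\Gamma+t\Gamma^2),\qquad \theta=\lambda_1+\lambda_2\bar d^{\,2}+\lambda_3/\gamma^2.$$

Since $q<2$, there is a constant $C>0$ such that

$$\big(1+(2\ell/\rho)^q\big)^2+\theta(\ell/\rho)^2\le1+C\ell^q\qquad(0<\ell\le\alpha_{\max}\bar d). \tag{4.2}$$

None of these constants depends on $K$. Take $K$ so large that

$$K':=(K^2-6)(1-1/\vartheta)^q>\max\{C,\ \eta(\gamma\alpha_{\min})^{-q}\}. \tag{4.3}$$

We show by induction that the steplengths can be adjusted so that $x_k=(-p_k,0)$ with $p_k\ge0$. Assume that this holds up to index $k$.

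*The direction.* For $i\le k$, the vector $g_i$ is a negative multiple of $(1,0)$, and $1\le\|g_i\|\le\Gamma$ by (3.2). By (2.1) and (2.4), $d_i$ is a positive multiple of $(1,0)$. Hence $u_i=1/\|g_i\|\le1$, and $w_k\le\Gamma$ if $k\geq1$. From (2.4) and (3.3),

$$\gamma\le\gamma\|g_k\|\le\|d_k\|\le\bar d.$$

In terms of the trial length $\ell=\alpha\|d_k\|$, the test (2.2) reads

$$F(-p_k\pm\ell)+\theta_k\ell^2\le V_k+\eta_k,\qquad 0<\theta_k=\Lambda_k/\|d_k\|^2\le\theta. \tag{4.4}$$

*The initial steplength.* We arrange that no trial length lies in $(p_k,\vartheta p_k)$. Suppose that the proposed value produces a length $\ell$ in this interval. Multiply that value by $\vartheta$ or by $1/\vartheta$. At least one of the two products lies in $[\alpha_{\min},\alpha_{\max}]$. Either choice removes all trial lengths from $(p_k,\vartheta p_k)$, because

$$\rho\vartheta\ell<p_k,\quad \vartheta\ell>\vartheta p_k,\qquad\text{and}\qquad \ell/\vartheta<p_k,\quad \ell/(\rho\vartheta)>\vartheta p_k.$$

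*The accepted step.* Suppose that the line search accepts the point $(-p_k+\ell,0)$ with $\ell>p_k$. Then $\ell\ge\vartheta p_k$, so $\ell-p_k\ge(1-1/\vartheta)\ell$. By (4.1) and (4.4),

$$V_k+\eta_k\ge1+K'\ell^q. \tag{4.5}$$

If $\ell$ is the first trial length, then $\ell\ge\gamma\alpha_{\min}$. In that case (4.3) and (4.5) give $V_k+\eta_k>1+\eta$, contrary to (3.2).

Otherwise, the trial point $(-p_k-\ell/\rho,0)$ was rejected. Since $p_k+\ell/\rho\le2\ell/\rho$, relations (4.1), (4.2) and (4.4) give $V_k+\eta_k<1+C\ell^q$. This contradicts (4.3) and (4.5).

Hence $x_{k+1}=(-p_{k+1},0)$ with $p_{k+1}\ge0$, and the induction is complete. In particular, $\|g_k\|\ge1$ for all $k$.

By (3.2) and (4.1), the iterates are bounded. At a point $(\xi,0)$ with $\xi<0$, condition (a) of Theorem 3.6 holds and $r(s)\to q|\xi|^{q-1}>0$. Such a point is therefore not a limit point, and so $x_k\to0$. □

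**Remark.** (I) Take $q=1$. Then $Q\ge1/2$ everywhere, so both (1.3) and (3.10) fail at the limit point $0$. Moreover, $\|g(se)-g(0)\|=O(|s|^{1/2})$ and $\omega_B(s)=O(s^{1/3})$. Thus $o$ cannot be replaced by $O$ in either condition of Theorem 3.6, and Theorem 3.7 is false for Algorithm 2.1.

(II) The one-sided bound on $Q$ in condition (b) cannot be omitted. The map $g(\xi,\chi)=(\xi-1,\ K\sqrt{\xi_+}+\chi)$ is Hölder continuous with exponent $1/2$ on bounded sets. It agrees on the nonpositive half-axis with the example for $q=1$, and it satisfies (4.1). The proof of (ii) therefore applies to it, although $r(s)\equiv1$ at the origin.

## 5 Conclusion

The convergence theorem of [14] holds for the same algorithm without a bounded level set, for continuous maps that are differentiable at the limit point. On strongly monotone systems, every admissible run succeeds if the modulus of continuity is locally $o(s^{1/3})$, while a modulus $O(s^{1/3})$ is not enough. The corrected method needs only continuity on such systems.

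These results are qualitative, and we report no rates or numerical experiments. Our counterexample perturbs the initial steplengths slightly. It leaves open whether some particular rule, followed exactly, or a random rule, succeeds below the threshold.
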